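# Weighted Nuclear Norm Rician Denoising: Linear Convergence for Almost All Data and Conditions for Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnitude images in Magnetic Resonance Imaging (MRI) carry Rician noise. Lu, Tian, Jiang, Liu, Hu and Zou remove it by minimizing a non-convex likelihood term plus a non-convex weighted nuclear norm, and they show that the accumulation points of their algorithm (IWNNM) are stationary. We strengthen this theorem in two ways. First, for any fixed positive non-decreasing weights and almost every observation, every run of IWNNM converges R-linearly to one of finitely many points and identifies its rank in finitely many steps. Second, suppose that the observation is close to an incoherent low rank matrix whose entries and normalized spectral gaps are large compared with the noise. Under explicit conditions on the weights and the line search, and a mild upper bound on the observed entries, IWNNM converges at a dimension-free linear rate to the unique global minimizer of the model over nonnegative matrices. Examples show that neither "almost every" nor "nonnegative" can be dropped.

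**Key Words:** Rician noise, weighted nuclear norm, linear convergence, global optimality.

## 1 Introduction

An MRI scanner records complex data, and the displayed image is their modulus. A clean intensity $x$ is therefore observed as

$$y=\sqrt{(x+\xi_1)^2+\xi_2^2},\tag{1}$$

where $\xi_1,\xi_2\sim N(0,\sigma^2)$ are independent. The negative log-likelihood of this Rician model is not convex in $x$.

Getreuer et al. [6] and Chen and Zeng [3] dealt with this difficulty through convex modifications of the maximum a posteriori (MAP) model. Varadarajan and Haldar [16] kept the likelihood and minimized quadratic majorants of it. Lu et al. [11] combined the exact likelihood with the weighted nuclear norm of Gu et al. [8], applied to matrices of similar patches. Their algorithm, IWNNM, is a proximal gradient method modeled on [12], with the nonmonotone line search of Grippo et al. [7]. Their main result [11, Theorem 2.6] says that the iterates are bounded and that every accumulation point is stationary.

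More is now known about this line search. Qian et al. [14], Liu et al. [10] and Jia and Wang [9] proved convergence of the whole sequence under the Kurdyka–Łojasiewicz (KL) property. The limit in these results is a stationary point, and the KL analysis gives a linear rate when the exponent is at most $1/2$. It does not determine the exponent of a given model. Drusvyatskiy et al. [5] proved nondegeneracy of the critical points of a semi-algebraic function under almost every linear perturbation. Rician data do not act as a linear perturbation: an observed entry has no effect on the gradient where the corresponding entry of the unknown vanishes.

For other low rank models, Wen et al. [20] obtained rank identification and, under additional conditions, eventual linear convergence in matrix completion. Wang et al. [18] obtained rank identification for the Schatten-$p$ penalty. Very recently, Wang et al. [19] proved linear convergence to the global minimizer, with error $O(\sigma\sqrt{r(m+n)})$ for strong signals, for least squares denoising with folded-concave penalties. Their objective is strongly convex. The objective of [11] is not convex, and the zero matrix is always a strict local minimizer of it.

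In this paper we prove the following results for the model and algorithm of [11].

- For fixed weights and almost every observation, every run converges R-linearly and identifies the rank of its limit, and there are only finitely many possible limits (Theorem 2.7). No KL exponent, nondegeneracy or signal-to-noise condition is assumed, and all line search parameters are allowed.
- Suppose that the observation is near an incoherent low rank matrix with high signal-to-noise ratio, the weights separate signal from noise, the step sizes stay below $2\sigma^2$, and the sufficient decrease constant is small. Then the iterates contract from the first step on. If no observed entry is exponentially large, their limit is the unique global minimizer over nonnegative matrices (Theorem 2.9).
- In the latter setting, with independent Rician noise and small leading weights, the limit has error $O(\sigma\sqrt{r(m+n)})$ with high probability for an $m\times n$ signal of rank $r$ (Corollary 2.10).

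Section 2 develops the properties of the thresholding operator, the model and its stationary points, and then proves these results. Section 3 gives two examples that mark their limits. Section 4 concludes the paper.

## 2 Analysis of the MAP model with the weighted nuclear norm

We work in $\mathbb R^{m\times n}$ and put $\ell=\min\{m,n\}$. The singular values of $X$ are $\delta_1(X)\ge\dots\ge\delta_\ell(X)$. The spectral norm is $\|X\|_2$, and $\|X\|_\infty$ is the largest absolute value of an entry. Inequalities between matrices and numbers are entrywise. Weights always satisfy $0<\omega_1\le\dots\le\omega_\ell$, and we set $\omega_{\ell+1}=\infty$ and $\delta_{\ell+1}=0$.

### 2.1 Weighted singular value thresholding

Let $\|X\|_{\omega,*}=\sum_{i\le\ell}\omega_i\delta_i(X)$. Let $S_\omega(Z)$ be the set of matrices

$$U\operatorname{Diag}\big((\delta_i(Z)-\omega_i)_+\big)V^T,$$

where $U\operatorname{Diag}(\delta(Z))V^T$ ranges over the singular value decompositions (SVDs) of $Z$. By [8, Corollary 1], each of them is a global minimizer of

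$$Q_{\omega,Z}(X)=\tfrac12\|X-Z\|_F^2+\|X\|_{\omega,*}.$$

We identify a one-point set with its element. Since $U,V$ range over compact sets, the relation $X\in S_{t\omega}(Z)$ is preserved under limits in $(X,Z,t)$.

Let $\Gamma$ be the set of pairs

$$X=\sum_{i\le r}x_iu_iv_i^T,\qquad W=\sum_{i\le r}\omega_iu_iv_i^T+W_\perp,\qquad 0\le r\le\ell,\tag{2}$$

with the following properties:

- $\{u_i\}$ and $\{v_i\}$ are orthonormal families, and $x_1\ge\dots\ge x_r>0$;
- $x_i>x_{i+1}$ whenever $i<r$ and $\omega_i<\omega_{i+1}$;
- $W_\perp v_i=0$ and $W_\perp^Tu_i=0$ for $i\le r$, and $\|W_\perp\|_2\le\omega_{r+1}$.

For a matrix of rank $r$, we call $i\in\{1,\dots,r\}$ a *break* if $i=r$ or $\omega_i<\omega_{i+1}$. A pair in $\Gamma$ is *$t$-separated* if $\delta_i(X)-\delta_{i+1}(X)>t\omega_\ell$ at every break. Each pair in $\Gamma$ is $t$-separated for all small $t>0$.

Let $\mathcal G_t$ be the set of $Z$ such that $\delta_i(Z)>\delta_{i+1}(Z)$ whenever $\omega_i<\omega_{i+1}$ and $\delta_i(Z)>t\omega_i$. On $\mathcal G_t$, equal singular values are thresholded to equal values, so $S_{t\omega}(Z)$ is a single matrix $P_t(Z)$. Put

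$$\mathcal O_t=\{Z\in\mathcal G_t:\ \delta_i(Z)\ne t\omega_i\text{ for all }i\}.$$

The sets $\Gamma,\mathcal G_t,\mathcal O_t$ and the map $P_t$ are semi-algebraic, and $\mathcal O_t$ is open.

**Lemma 2.1.** *Let $t>0$.*

*(i) If $X\in S_{t\omega}(Z)$, then $(X,(Z-X)/t)\in\Gamma$.*

*(ii) If $(X,W)\in\Gamma$ is $t$-separated, then $Z=X+tW\in\mathcal G_t$ and $P_t(Z)=X$. If also $Z\in\mathcal O_t$, then $\|W_\perp\|_2<\omega_{r+1}$.*

*(iii) On $\mathcal O_t$, the map $P_t$ is analytic and its derivative is self-adjoint.*

*Proof.* (i) Use the SVD that produces $X$, and let $r=\operatorname{rank}X$. Then $\|W_\perp\|_2=\delta_{r+1}(Z)/t\le\omega_{r+1}$, and $x_i-x_{i+1}\ge t(\omega_{i+1}-\omega_i)$ for $i<r$.

(ii) By separation, the ordered singular values of $Z$ are $x_i+t\omega_i$ for $i\le r$, followed by those of $tW_\perp$, with a strict drop at every break. The claims follow.

(iii) Fix $Z_0\in\mathcal O_t$ and let $r=\operatorname{rank}P_t(Z_0)$. If $r\ge1$, then $\delta_r(Z_0)>\delta_{r+1}(Z_0)$. This holds by the definition of $\mathcal G_t$ when $\omega_r<\omega_{r+1}$, and otherwise because $t\omega_r$ lies strictly between the two values.

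Split $\{1,\dots,r\}$ into maximal blocks of equal weights. Each block gives a group of positive eigenvalues of $Z_0^TZ_0$ that is separated from the other eigenvalues. Define $\chi(\lambda)=\frac12(\sqrt\lambda-t\omega_i)^2$ near the group with weight $\omega_i$, and $\chi=0$ near the remaining eigenvalues. By the holomorphic functional calculus, $Z\mapsto\operatorname{tr}\chi(Z^TZ)$ is analytic near $Z_0$. Its gradient is $2Z\chi'(Z^TZ)=P_t(Z)$. □

Although $Q_{\omega,Z}$ need not be convex, it can grow quadratically on the whole space.

**Lemma 2.2.** *Let $\hat X\in S_\omega(Z)$, $z_i=\delta_i(Z)$, $x_i=(z_i-\omega_i)_+$ and $0<\gamma<1$. If $\gamma(x_i-x_{i+1})\le z_i-z_{i+1}$ for all $i<\ell$, then*

$$Q_{\omega,Z}(X)\ge Q_{\omega,Z}(\hat X)+\tfrac\gamma2\|X-\hat X\|_F^2\quad\text{for all }X.\tag{3}$$

*Proof.* Up to an additive constant, $Q_{\omega,Z}(X)-\frac\gamma2\|X-\hat X\|_F^2$ equals $(1-\gamma)Q_{\tilde\omega,\tilde Z}(X)$, where

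$$\tilde\omega=\frac{\omega}{1-\gamma},\qquad \tilde Z=\frac{Z-\gamma\hat X}{1-\gamma}.$$

The numbers $z_i-\gamma x_i$ are nonnegative and non-increasing, so the singular vectors that produce $\hat X$ also give an SVD of $\tilde Z$. Since $(z_i-\gamma x_i-\omega_i)_+=(1-\gamma)x_i$, we have $\hat X\in S_{\tilde\omega}(\tilde Z)$. Hence $\hat X$ minimizes $Q_{\tilde\omega,\tilde Z}$. □

### 2.2 The model

For an observed patch matrix $Y\ge0$, the model of [11] is

$$\min_X\ F(X):=f(X)+\|X\|_{\omega,*},\qquad f(X)=\frac{\|X\|_F^2}{2\sigma^2}-\sum_e\log B_0\Big(\frac{x_ey_e}{\sigma^2}\Big).\tag{4}$$

Here $e$ runs over the entries, and $B_0(s)=\frac1\pi\int_0^\pi \exp(s\cos\phi)\,d\phi$ is the modified Bessel function of order zero.

Replacing $(X,Y,\omega)$ by $(X/\sigma,Y/\sigma,\sigma\omega)$ reduces (4) to $\sigma=1$. The parameters $L$ and $c$ of Algorithm 1 below are then multiplied by $\sigma^2$. **We take $\sigma=1$ in all auxiliary statements and proofs**, and restore $\sigma$ in the statements of the main results.

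Let $A=B_0'/B_0$, and define $T(X)$ by $T(X)_e=y_eA(x_ey_e)$. Then $\nabla f(X)=X-T(X)$.

**Lemma 2.3.** *The function $A$ is odd and analytic, $|A|<1$, $A'(0)=\frac12$, and*

$$0<A'(s)\le\frac2{s^2+4},\qquad s(1-A(s))\le1\qquad(s\ge0).$$

*Proof.* The numbers $A(s)$ and $A'(s)$ are the mean and variance of $\cos\phi$ under the density proportional to $\exp(s\cos\phi)$. This gives everything except the two displayed upper bounds.

Amos [1] proved that $A(s)\ge s/h$ for $s\ge 0$, where $h=\frac12+\sqrt{s^2+9/4}$. Note that $h^2=s^2+h+2\ge s^2+4$. For $s>0$, Bessel's equation gives

$$A'(s)=1-\frac{A(s)}s-A(s)^2\le1-\frac1h-\frac{s^2}{h^2}=\frac2{h^2}.$$

Also $s(1-A(s))\le\frac{s(h+2)}{h(h+s)}\le1$, because $2s\le h^2$. □

The Hessian of $f$ is diagonal, with entries $1-y_e^2A'(x_ey_e)\le1$. Thus $\nabla f$ is Lipschitz with constant $\Lambda=\max\{1,\|Y\|_\infty^2/2\}$. The smaller constant stated in [11, Proposition 2.3] bounds the Hessian only from above, since the entry at $x_e=0$ is $1-y_e^2/2$.

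Taylor's formula gives, for all $X$ and $X'$,

$$F(X)-F(X')=Q_{\omega,T(X')}(X)-Q_{\omega,T(X')}(X')-D(X,X'),\tag{5}$$

where

$$D(X,X')=\sum_e(x_e-x'_e)^2\int_0^1u\,y_e^2A'\big((ux'_e+(1-u)x_e)y_e\big)\,du\ge0.\tag{6}$$

Dropping $D$ yields the majorization used in [16].

### 2.3 Stationary points of the model

We call $X^*$ *proximally stationary* if $X^*\in S_{t\omega}(X^*-t\nabla f(X^*))$ for some $t>0$. By Lemma 2.1, this is equivalent to $(X^*,-\nabla f(X^*))\in\Gamma$. The minimizing property of $S_{t\omega}$ then gives

$$F(X)\ge F(X^*)-\tfrac12(t^{-1}+\Lambda)\|X-X^*\|_F^2\quad\text{for all }X.\tag{7}$$

In particular, $0$ is a Clarke subgradient of $F$ at $X^*$, so $X^*$ is stationary in the sense of [11].

On $\mathcal G_t$ we use a normal map in the sense of Robinson [15],

$$\mathcal N_t(Z)=Z-P_t(Z)+t\nabla f(P_t(Z)).$$

A proximally stationary point $X^*$ is *nondegenerate* if there is $t>0$ such that $(X^*,-\nabla f(X^*))$ is $t$-separated, $Z^*=X^*-t\nabla f(X^*)$ lies in $\mathcal O_t$, and $\mathcal N_t'(Z^*)$ is invertible.

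As in [5], we obtain nondegeneracy from a dimension count and Sard's theorem. Here these tools control only the directions inside the support of $X^*$. The remaining directions need a second argument.

**Proposition 2.4.** *Fix $\omega$. For almost every $Y\in(0,\infty)^{m\times n}$, every proximally stationary point of (4) is nondegenerate.*

*Proof.* The point $0$ is always nondegenerate, because $P_t=0$ near $0$. Fix a nonempty set $\Omega$ of entries and $t\in\{1,\frac12,\frac13,\dots\}$. There are countably many such choices. It therefore suffices to treat proximally stationary points $X$ with support $\Omega$ for which $(X,-\nabla f(X))$ is $t$-separated. Write $\mathbb R^\Omega$ for the matrices that vanish outside $\Omega$.

*Step 1: recovering the data on $\Omega$.* Let $\mathcal D$ be the semi-algebraic set of $Z\in\mathbb R^\Omega\cap\mathcal G_t$ for which $X=P_t(Z)$ lies in $\mathbb R^\Omega$ and

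$$x_e\big(x_e+(z_e-x_e)/t\big)>0\quad(e\in\Omega).$$

For $x\ne0$, the map $y\mapsto yA(xy)$ has nonzero derivative on $(0,\infty)$ and maps this interval onto $\operatorname{sign}(x)(0,\infty)$. Hence, for $Z\in\mathcal D$, the equations

$$y_eA(x_ey_e)=x_e+(z_e-x_e)/t\quad(e\in\Omega)\tag{8}$$

have a unique positive solution $Y_\Omega=\Theta(Z)$. This solution is an analytic function of $(Z,X)$.

If $X$ is a stationary point of the kind under consideration, then $\nabla f(X)\in\mathbb R^\Omega$, because $A(0)=0$. By Lemma 2.1(ii), $Z=X-t\nabla f(X)$ lies in $\mathcal D$, and $\Theta(Z)=Y_\Omega$.

*Step 2: discarding a null set of $Y_\Omega$.* Let $\mathcal D^\circ$ be the interior of $\mathcal D\cap\mathcal O_t$ in $\mathbb R^\Omega$. The set of $Z\in\mathbb R^\Omega$ with $\delta_i(Z)=t\omega_i$ for some $i$ is closed and meets each ray from the origin in finitely many points. It is therefore nowhere dense. It follows that the semi-algebraic set $\mathcal D\setminus\mathcal D^\circ$ has empty interior.

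The graph of $P_t$ over $\mathcal D\setminus\mathcal D^\circ$ is thus a finite union of smooth manifolds of dimension less than $|\Omega|$; see [4]. So $\Theta(\mathcal D\setminus\mathcal D^\circ)$ is null. On $\mathcal D^\circ$ the map $\Theta$ is analytic, and its critical values form a null set by Sard's theorem.

Fix $Y_\Omega$ outside these two null sets. Every $Z\in\Theta^{-1}(Y_\Omega)$ then lies in $\mathcal D^\circ$, and $\Theta'(Z)$ is invertible. In particular, $\Theta^{-1}(Y_\Omega)$ is countable.

*Step 3: splitting the derivative.* Take such a $Z$ and put $J=P_t'(Z)$. Since $P_t$ maps the open subset $\mathcal D^\circ$ of $\mathbb R^\Omega$ into $\mathbb R^\Omega$, the operator $J$ leaves $\mathbb R^\Omega$ invariant. By Lemma 2.1(iii), it also leaves the orthogonal complement invariant. As $\nabla^2f$ is diagonal, the operator

$$\mathcal N_t'(Z)=I-J+t\nabla^2f(X)J$$

is block diagonal with respect to these two subspaces.

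On $\mathcal D^\circ$ we have $\mathcal N_t(Z)=0$ whenever $Y_\Omega=\Theta(Z)$. Differentiating this identity shows that the block on $\mathbb R^\Omega$ equals

$$t\operatorname{Diag}\big(A(x_ey_e)+x_ey_eA'(x_ey_e)\big)_{e\in\Omega}\,\Theta'(Z),$$

which is invertible.

The other block, if present, is

$$I-J_c+t\operatorname{Diag}(1-y_e^2/2)_{e\notin\Omega}\,J_c,$$

where $J_c$ is the restriction of $J$. The operator $J_c$ depends only on $Z$. The determinant of this block is a polynomial in the variables $s_e=y_e^2$, $e\notin\Omega$. It is not the zero polynomial, because it equals $1$ when every $s_e$ is formally set to $2-2/t$. Hence, for almost every $(y_e)_{e\notin\Omega}$, it is nonzero at all of the countably many $Z\in\Theta^{-1}(Y_\Omega)$.

Finally, the set of $Y$ for which this determinant vanishes at some $Z\in\mathcal D^\circ$ with $\Theta(Z)=Y_\Omega$ is a projection of a countable union of compact sets. It is therefore measurable, and it is null by Fubini's theorem. □

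**Lemma 2.5.** *Let $X^*$ be nondegenerate and $W^*=-\nabla f(X^*)$. There is $K>0$ such that every $(X,W)\in\Gamma$ near $(X^*,W^*)$ satisfies*

$$\operatorname{rank}X=\operatorname{rank}X^*,\qquad\|X-X^*\|_F\le K\|W+\nabla f(X)\|_F.$$

*Proof.* Let $r=\operatorname{rank}X^*$. Nearby matrices have rank at least $r$. Suppose that pairs $(X,W)\in\Gamma$ with $\operatorname{rank}X>r$ converge to $(X^*,W^*)$. In (2) they satisfy

$$u_{r+1}^TWv_{r+1}=\omega_{r+1},\qquad\|Xv_{r+1}\|=\|X^Tu_{r+1}\|=\delta_{r+1}(X)\to0.$$

Along a subsequence we obtain unit vectors $u,v$ with $X^*v=0$, $(X^*)^Tu=0$ and $u^TW^*_\perp v=\omega_{r+1}$. This contradicts Lemma 2.1(ii).

Nearby pairs thus have rank $r$, and they are $t$-separated by continuity. For $Z=X+tW$ we get $X=P_t(Z)$ and $\mathcal N_t(Z)=t(W+\nabla f(X))$. Since $\mathcal N_t(Z^*)=0$, the inverse function theorem and the local Lipschitz continuity of $P_t$ give the bound. □

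### 2.4 Linear convergence of the iterative algorithm

We recall the method of [11], allowing also $L_{\min}=L_{\max}$.

**Algorithm 1 (IWNNM).** Given $Y$, $\omega$, $0<L_{\min}\le L_{\max}$, $\tau>1$, $c>0$ and an integer $N_0\ge0$, set $X^0=Y$. For $k=0,1,\dots$:

1. Choose $L_k\in[L_{\min},L_{\max}]$.
2. Compute $X^{k+1}\in S_{\omega/L_k}\big(X^k-\nabla f(X^k)/L_k\big)$.
3. Accept $X^{k+1}$ if
$$F(X^{k+1})\le\max_{(k-N_0)_+\le j\le k}F(X^j)-\tfrac c2\|X^{k+1}-X^k\|_F^2.\tag{9}$$
Otherwise replace $L_k$ by $\tau L_k$ and return to step 2.

**Remark 2.6.** Since $\nabla^2f\preceq I$, the test (9) holds once $L_k\ge1+c$. The accepted values thus lie in $[L_{\min},\bar L]$, where $\bar L=\max\{L_{\max},\tau(1+c)\}$. The iterates are bounded, because $F(X^k)\le F(X^0)$ and $F(X)\ge\frac12\|X\|_F^2-\|X\|_F\|Y\|_F$.

The simplified method of [11] takes $L_k=1$ and omits the test. By (5), it satisfies $F(X^{k+1})\le F(X^k)-D(X^{k+1},X^k)$, so its iterates are bounded too. If $Y>0$, then (6) shows that it is a run of Algorithm 1 for some small $c>0$.

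**Theorem 2.7.** *Fix $\sigma>0$ and $\omega$. There is a Lebesgue null set $\mathcal E\subset(0,\infty)^{m\times n}$ such that the following hold for every $Y>0$ outside $\mathcal E$.*

*(i) Model (4) has finitely many proximally stationary points.*

*(ii) Every run of Algorithm 1, with any parameters and even with any starting point, converges to one of these points, $X^*$. There are $C>0$ and $\rho\in(0,1)$, depending on the run, such that*

$$\|X^k-X^*\|_F\le C\rho^k,\qquad|F(X^k)-F(X^*)|\le C\rho^{2k}.$$

*(iii) For all large $k$, $\operatorname{rank}X^k=\operatorname{rank}X^*$.*

*In particular, (i)–(iii) hold with probability one if the entries of $Y$ are generated independently by (1) from any fixed clean matrix.*

*Proof.* Let $\mathcal E$ be the exceptional set of Proposition 2.4.

(i) By Lemma 2.5, the proximally stationary points are isolated. Each satisfies $\langle T(X)-X,X\rangle=\|X\|_{\omega,*}\ge0$, so $\|X\|_F\le\|Y\|_F$. Their set is defined by semi-algebraic conditions and the restriction of $A$ to a compact interval. It is therefore globally subanalytic and has finitely many connected components [4]. Hence it is finite.

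(ii) Put $d_k=\|X^{k+1}-X^k\|_F$, and let $\bar F_k$ be the maximum in (9). The sequence $\bar F_k$ is non-increasing and has a finite limit $\bar F$. Choose $j(k)\in\{k+1,\dots,k+N_0+1\}$ with $F(X^{j(k)})=\bar F_{k+N_0+1}$.

We first show that $d_k\to0$, following [21, Lemma 4]. If $k_i\to\infty$ and $F(X^{k_i})\to\bar F$, then (9) gives $d_{k_i-1}\to0$. Uniform continuity of $F$ on bounded sets then gives $F(X^{k_i-1})\to\bar F$. Applying this $N_0+1$ times, starting from the indices $j(k)$, proves that $d_k\to0$.

Passing to limits in step 2 shows that every accumulation point is proximally stationary. The set of accumulation points is connected, since the sequence is bounded and $d_k\to0$. By (i) it is a single point $X^*$, and $F(X^*)=\bar F$.

Put $\varepsilon_k=\|X^k-X^*\|_F$ and $W^{k+1}=L_k(X^k-X^{k+1})-\nabla f(X^k)$. By Lemma 2.1(i), $(X^{k+1},W^{k+1})\in\Gamma$. Moreover,

$$\|W^{k+1}+\nabla f(X^{k+1})\|_F\le(\bar L+\Lambda)d_k.$$

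Lemma 2.5 now proves (iii) and gives

$$\varepsilon_{k+1}\le C_1d_k.\tag{10}$$

Here and below $k$ is large, and the positive constants $C_i$ do not depend on $k$.

Comparing $X^{k+1}$ with $X^*$ in the minimization problem solved by step 2, we get

$$F(X^{k+1})-\bar F\le\tfrac12(\bar L+\Lambda)\varepsilon_k^2+\tfrac12\Lambda d_k^2\le C_2d_k^2,$$

because $\varepsilon_k\le(1+C_1)d_k$. Let $\Delta_k=\bar F_k-\bar F\ge0$. By (9), also $F(X^{k+1})-\bar F\le\Delta_k-\frac c2d_k^2$. Eliminating $d_k$ gives $F(X^{k+1})-\bar F\le\kappa\Delta_k$, where $\kappa=C_2/(C_2+c/2)<1$. Therefore

$$\Delta_{k+N_0+1}\le\kappa\Delta_k.\tag{11}$$

Some values $F(X^k)$ may lie below $\bar F$. To bound the iterates, we therefore work backward from $j(k)$, as is done in [14]. Since $F(X^{j(k)})\ge\bar F$, inequalities (9) and (10) give $\varepsilon_{j(k)}\le C_3\sqrt{\Delta_k}$. For $i\ge k$, inequalities (7) and (9) give $\frac c2d_i^2\le\Delta_k+C_4\varepsilon_{i+1}^2$. Hence

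$$\varepsilon_i\le\varepsilon_{i+1}+d_i\le C_5\big(\varepsilon_{i+1}+\sqrt{\Delta_k}\big).$$

After at most $N_0+1$ backward steps we obtain $\varepsilon_k\le C_6\sqrt{\Delta_k}$. Together with (11) and $-C_4\varepsilon_k^2\le F(X^k)-\bar F\le\Delta_k$, this proves (ii) with $\rho=\kappa^{1/(2N_0+2)}$. □

A countable union of null sets is null. Theorem 2.7 therefore also covers weights computed from $Y$, provided that they take values in a fixed countable set. An example is the rule [11, (26)] followed by upward rounding to a grid.

### 2.5 Global optimality in Rician noise removal

Theorem 2.7 does not say which stationary point is reached. We now identify the limit when $Y$ is near a positive low rank matrix.

Put $\nu=\sqrt{mn}$, and let

$$\|E\|_{rc}=\max\Big\{\max_i\frac{\|E_{i\cdot}\|}{\sqrt n},\ \max_j\frac{\|E_{\cdot j}\|}{\sqrt m}\Big\}$$

be the largest root mean square of a row or column of $E$. Then $\|E\|_2\le\|E\|_F\le\nu\|E\|_{rc}$ and $\|E\|_{rc}\le\|E\|_\infty$.

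Let $M$ have rank $r\ge1$ and compact SVD $M=U\Sigma V^T$. We assume the incoherence condition (cf. [2])

$$\|U_{i\cdot}\|\le\mu/\sqrt m,\qquad\|V_{j\cdot}\|\le\mu/\sqrt n\qquad\text{for all }i,j.\tag{12}$$

Necessarily $\mu\ge\sqrt r\geq 1$.

The map $T$ is strongly contractive where the entries stay well above zero, so we need entrywise control of the iterates. The general strategy of keeping iterates in such a region is familiar from Ma et al. [13]. Here a deterministic estimate suffices.

**Lemma 2.8.** *Let $w$ be a positive multiple of $\omega$, and let $s\ge4p>0$. Suppose that $w_r\le p\nu\le w_{r+1}$, and that $\delta_i(M)-\delta_{i+1}(M)\ge s\nu$ at every break. Put $\gamma=(s-2p)/(s-p)$. If $\|Z-M\|_2\le p\nu$, then $X=S_w(Z)$ is a single matrix of rank $r$, $\|Z-X\|_2\le p\nu$, and the following hold.*

*(i) The growth inequality (3) holds for $Q_{w,Z}$ at $X$. On the ball $\|Z-M\|_2\le p\nu$, the map $S_w$ is $\gamma^{-1}$-Lipschitz in the Frobenius norm.*

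*(ii) $\|X-M\|_{rc}\le\|Z-M\|_{rc}+2\mu p$.*

*(iii) If $\|Z-M\|_{rc}\le b$, then*

$$\|X-M\|_\infty\le4\mu^2p+2\mu b+\frac{(\mu p+b)^2}{s-p}.$$

*Proof.* Take an SVD $Z=\sum z_iu_iv_i^T$, and put $x_i=(z_i-w_i)_+$ and $X=\sum x_iu_iv_i^T$. By Weyl's inequality, $z_r\ge(s-p)\nu>w_r$ and $z_{r+1}\le p\nu\le w_{r+1}$. Thus $X$ has rank $r$, and $0\le z_i-x_i\le p\nu$ for all $i$.

(i) At a break we have $z_i-z_{i+1}\ge(s-2p)\nu$, so

$$x_i-x_{i+1}\le z_i-z_{i+1}+p\nu\le\gamma^{-1}(z_i-z_{i+1}).$$

At any other index, $x_i-x_{i+1}$ equals $z_i-z_{i+1}$ or $0$. Lemma 2.2 gives (3), and hence uniqueness. Adding the growth inequalities for two points $Z,Z'$ of the ball gives

$$\gamma\|X-X'\|_F^2\le\langle Z-Z',X-X'\rangle,$$

which proves the Lipschitz bound.

(ii) Put $E=Z-M$ and $G=\sum_{i\le r}(x_i/z_i^2)v_iu_i^T$. Then $X=ZGZ$ and $\|G\|_2\le1/((s-p)\nu)$. The matrices $GZ$ and $ZG$ are symmetric, with eigenvalues in $[0,1]$. We have

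$$X-M=EGZ-M(I-GZ),\qquad M(I-GZ)=(Z-X)-E(I-GZ).$$

The last matrix has spectral norm at most $2p\nu$, and its columns lie in the range of $U$. By (12), its rows have length at most $2\mu p\sqrt n$. This gives the bound for rows. The bound for columns follows by transposition.

(iii) Write

$$X-M=(MGM-M)+EGM+MGE+EGE.$$

The first term equals $(X-M)-EGZ-ZGE+EGE$, so its spectral norm is at most $(4p+\frac{p^2}{s-p})\nu$. Its column and row spaces lie in the ranges of $U$ and $V$. By (12), its entries are at most $\mu^2(4p+\frac{p^2}{s-p})$ in absolute value.

Next, $\|GM\|_2=\|GZ-GE\|_2\le1+\frac p{s-p}$ and $EGM=EGMVV^T$. So the entries of $EGM$ are bounded by $\mu b(1+\frac p{s-p})$. The same bound holds for $MGE$. The entries of $EGE$ are bounded by $b^2/(s-p)$. Adding the four bounds proves (iii). □

**Theorem 2.9.** *Let $0<\theta\le1$, and suppose that the parameters of Algorithm 1 satisfy*

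$$\frac1{(2-\theta)\sigma^2}\le L_{\min}\le L_{\max}\le\frac1{\theta\sigma^2},\qquad c\le\frac\theta{4\sigma^2}.$$

*Put $\beta=1$ if $\theta=1$, and $\beta=20/\theta^2$ otherwise. Let $Y\ge0$, let $M$ have rank $r\ge1$ and satisfy (12), and let $\eta\ge\|Y-M\|_{rc}+\sigma$. Assume that*

- *(H1) $a:=\min_eM_e\ge14\beta\mu^2\eta$;*
- *(H2) $\delta_i(M)-\delta_{i+1}(M)\ge5\beta\eta\nu$ at every break;*
- *(H3) $\sigma^2\sqrt r\,\omega_r\le\eta\nu$ and $\sigma^2\omega_{r+1}\ge\beta\eta\nu$.*

*Then there is a matrix $X^*$ of rank $r$, with $\|X^*-M\|_\infty\le7\mu^2\eta$, for which the following hold.*

*(i) In every run started at $X^0=Y$, every first trial is accepted. For all $k\ge1$, we have $X^k\ge a/2$, $\operatorname{rank}X^k=r$, and*

$$\|X^{k+1}-X^*\|_F\le q\|X^k-X^*\|_F.$$

*Here $q=11\sigma^2/a^2<0.06$ if $\theta=1$, and $q=1-\theta/4$ otherwise.*

*(ii) If in addition $y_e\le\sigma\exp\big(M_e^2/(64\sigma^2)\big)$ for all $e$, then*

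$$F(X)\ge F(X^*)+\frac1{8\sigma^2}\|X-X^*\|_F^2\quad\text{for all }X\ge0.$$

*Thus $X^*$ is the unique global minimizer of $F$ over the nonnegative matrices of all ranks.*

*Proof.* By Lemma 2.3, $0\le y-yA(xy)\le\min\{y,1/x\}$ for $x>0$ and $y\ge0$. Since $a\ge14$, it follows that

$$\|T(X)-M\|_{rc}\le\eta\quad\text{if }X=Y\text{ or }X\ge a/2.\tag{13}$$

Also $y^2A'(xy)\le2/x^2$. So $T$ is $8/a^2$-Lipschitz, in the Frobenius norm, on $\mathcal K=\{X:X\ge a/2\}$.

*Step 1: the unit step.* Apply Lemma 2.8 with $w=\omega$, $p=b=\eta$ and $s=5\eta$, so that $\gamma=3/4$. By (13), the map $\Phi=S_\omega\circ T$ satisfies

$$\|\Phi(X)-M\|_\infty\le7\mu^2\eta\le a/2\qquad(X\in\mathcal K\cup\{Y\}).$$

Hence $\Phi$ maps $\mathcal K\cup\{Y\}$ to matrices of rank $r$ in $\mathcal K$. On $\mathcal K$ it is a contraction with factor $32/(3a^2)\le11/a^2$. Let $X^*$ be its fixed point. This proves (i) for $\theta=1$, apart from the acceptance of trials, which is checked in Step 3.

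*Step 2: variable steps.* Let $\theta<1$. A first trial has step size $t=1/L_k\in[\theta,2-\theta]$. It maps $X$ to $X^+\in S_{t\omega}(Z)$, where $Z=(1-t)X+tT(X)$. By (H2) and (H3), Lemma 2.8 applies with

$$w=t\omega,\qquad p=8\eta/\theta,\qquad s=4p/\theta,\qquad b=3\mu p/\theta,$$

and now $\gamma^{-1}\le1+\theta/2$. We claim that the conditions

$$\|X-M\|_F\le p\nu,\qquad\|X-M\|_{rc}\le b,\qquad X\in\mathcal K\cup\{Y\}\tag{14}$$

pass from $X$ to $X^+$, with $X^+\in\mathcal K$. They hold at $X=Y$.

By (13), (14) and $|1-t|\le1-\theta$,

$$\|Z-M\|_F\le((1-\theta)p+2\eta)\nu\le p\nu,\qquad\|Z-M\|_{rc}\le(1-\theta)b+2\eta\le b-2\mu p.$$

Lemma 2.8 gives $\operatorname{rank}X^+=r$, $\|X^+-M\|_{rc}\le b$, and

$$\|X^+-M\|_\infty\le\big(4+6+\tfrac{16}3\big)\mu^2p/\theta\le128\mu^2\eta/\theta^2\le a/2.$$

For the Frobenius bound, put $Z_M=M+tU\operatorname{Diag}(\omega_1,\dots,\omega_r)V^T$. By (H3), $\|Z_M-M\|_F\le2\eta\nu$. By (H2), the numbers $\delta_i(M)+t\omega_i$, $i\le r$, are non-increasing, so $S_{t\omega}(Z_M)=M$. Lemma 2.8(i) gives

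$$\|X^+-M\|_F\le(1+\tfrac\theta2)\big((1-\theta)p+4\eta\big)\nu=(1-\tfrac{\theta^2}4)p\nu.$$

This proves the claim.

Next let $Z^*=(1-t)X^*+tT(X^*)$. Step 1 gives $\|X^*-M\|_2\le2\eta\nu$, so $\|Z^*-M\|_2\le4\eta\nu\le p\nu$. Write $z_i=\delta_i(T(X^*))$ and $x_i=\delta_i(X^*)$. In the singular vectors of $T(X^*)$, the matrix $Z^*$ has coefficients $x_i+t\omega_i$ for $i\le r$ and $tz_i$ for $i>r$. These are in non-increasing order, since $x_i-x_{i+1}\ge3\eta\nu$ at every break, while $t\omega_r$ and $tz_{r+1}$ are at most $2\eta\nu$. Hence $S_{t\omega}(Z^*)=X^*$. For $X\in\mathcal K$ satisfying (14), we conclude that

$$\|X^+-X^*\|_F\le(1+\tfrac\theta2)\big(1-\theta+\tfrac{16}{a^2}\big)\|X-X^*\|_F\le(1-\tfrac\theta4)\|X-X^*\|_F,$$

because $16/a^2\le\theta/4$.

*Step 3: acceptance.* In both cases $\gamma\ge1-\theta/2$ and $t\le2-\theta$. The growth inequality for $Q_{t\omega,Z}$, together with $\nabla^2f\preceq I$, gives

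$$F(X^+)\le F(X)-\frac12\Big(\frac{1+\gamma}t-1\Big)\|X^+-X\|_F^2\le F(X)-\frac\theta8\|X^+-X\|_F^2.$$

Since $c\le\theta/4$, the first trial satisfies (9). Induction on $k$ completes the proof of (i).

*Step 4: global optimality.* Let $X\ge0$. Then $ux_e^*+(1-u)x_e\ge ux_e^*$ for $0\le u\le1$. By Lemma 2.3, the integral in (6), with $X'=X^*$, is at most

$$\int_0^1\frac{2uy_e^2}{u^2(x_e^*)^2y_e^2+4}\,du=\frac{\log(1+v_ey_e^2)}{4v_e},\qquad v_e=\frac{(x_e^*)^2}4.$$

Since $x_e^*\ge M_e/2$, the assumption in (ii) gives $y_e^2\le\exp(v_e/2)$. The inequality $v\le2\sinh(v/2)$ for $v\ge0$ then yields $1+v_ey_e^2\le\exp(v_e)$. Hence $D(X,X^*)\le\frac14\|X-X^*\|_F^2$. By (5) and the growth inequality from Step 1,

$$F(X)-F(X^*)\ge\big(\tfrac38-\tfrac14\big)\|X-X^*\|_F^2.\qquad\square$$

Theorem 2.9 is deterministic, so its weights may depend on $Y$ in any way compatible with (H2) and (H3). Under Rician noise one can take $\eta=3\sigma$, whatever the size of the matrix.

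**Corollary 2.10.** *Let $M$ have rank $r\ge1$ and satisfy (12), and let the entries of $Y$ be generated independently from $M$ by (1). Suppose that the parameter conditions of Theorem 2.9 and (H1)–(H3) hold with $\eta=3\sigma$. Then, with probability at least*

$$1-(m+n)(2/\mathrm e)^\ell-2\mathrm e^{-(m+n)}-mn\exp\big(-\tfrac18\mathrm e^{a^2/(32\sigma^2)}\big),$$

*both conclusions of Theorem 2.9 hold, and*

$$\|X^*-M\|_F\le C\sqrt r\,\big(\sigma\sqrt{m+n}+\sigma^2\omega_r\big)$$

*with an absolute constant $C$.*

*Proof.* Let $\zeta_e$ be the length of the noise vector $(\xi_1,\xi_2)$ at entry $e$, so that $|y_e-M_e|\le\zeta_e$. Apply the Chernoff bound $\Pr(\chi^2_{2j}>4j)\le(2/\mathrm e)^j$ to all rows and columns. It gives $\|Y-M\|_{rc}\le2$, except with probability at most $(m+n)(2/\mathrm e)^\ell$.

Since $M_e\ge a\ge42$, we have $\exp(M_e^2/64)\ge2M_e$. The extra assumption in Theorem 2.9(ii) can therefore fail only if some $\zeta_e$ exceeds $\frac12\exp(a^2/64)$. As $\Pr(\zeta_e>u)=\exp(-u^2/2)$, this accounts for the last term in the probability.

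The density of $y$ in (1) is $y\exp(-(x^2+y^2)/2)B_0(xy)$. Differentiating its integral with respect to $x$ gives $\mathbb E[yA(xy)]=x$. Thus $E=T(M)-M$ has independent centered entries. They satisfy $|E_e|\le\zeta_e+1$, so their sub-Gaussian norms are bounded by an absolute constant. For such matrices, [17, Theorem 4.4.5] gives $\|E\|_2\le C_0\sqrt{m+n}$ with probability at least $1-2\mathrm e^{-(m+n)}$, where $C_0$ is absolute.

On the intersection of these events, $\Phi(M)-M$ has rank at most $2r$, and

$$\|\Phi(M)-M\|_2\le\max\{\omega_r,\delta_{r+1}(T(M))\}+\|E\|_2\le\omega_r+2\|E\|_2.$$

Since $M\in\mathcal K$, the contraction property gives $\|X^*-M\|_F\le(1-11/a^2)^{-1}\|\Phi(M)-M\|_F$. The error bound follows. □

If $\omega_r\le\sqrt{m+n}/\sigma$, the error is $O(\sigma\sqrt{r(m+n)})$. This is the order obtained in [19] for centered additive noise, although the Rician observation $Y$ is biased.

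## 3 Examples

Both examples use $\sigma=1$ and $L_k=1$.

**Example 3.1 (the exceptional set is never empty).** Let $m,n,\omega$ be arbitrary, and put $w=\omega_1/\nu$. The function

$$y\mapsto\max_{0\le x\le y}\big(yA(xy)-x\big)$$

is continuous, vanishes at $0$, and tends to infinity. Choose $y$ at which it equals $w$, and let $x^*$ be the largest maximizer. Then $0<x^*<y$. The strictly increasing function $g(x)=yA(xy)-w$ satisfies $g(x^*)=x^*$, $g'(x^*)=1$, and $g(x)<x$ on $(x^*,y]$.

Let all entries of $Y$ equal $y$. Then all entries of $X^k$ equal $x_k$, where $x_0=y$ and $x_{k+1}=g(x_k)$. The errors $\varepsilon_k=x_k-x^*$ are positive and decrease to zero. By Taylor's formula, $\varepsilon_{k+1}\ge\varepsilon_k-C\varepsilon_k^2$. Hence $1/\varepsilon_{k+1}\le1/\varepsilon_k+2C$ for large $k$, and $\liminf_k k\varepsilon_k>0$. So Theorem 2.7(ii) does not extend to every $Y>0$, for any matrix size or weights.

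**Example 3.2 (nonnegativity is needed).** Let

$$H=\begin{pmatrix}1&3&5\\-1&1&3\\-3&-1&1\end{pmatrix},$$

and let $|H|$ be its entrywise absolute value. The matrix $H$ has rank two. The squared singular values of $|H|$ are the roots of $z^3-57z^2+360z-144$, which lie in $(0,1)$, $(1,10)$ and $(10,\infty)$.

Take $Y=M=\lambda|H|$, $\omega=(1/\lambda,1/\lambda,1)$, $c=1/4$ and $\eta=\theta=1$. For large $\lambda$, all assumptions of Theorem 2.9 hold with $r=3$ and $\mu=\sqrt3$. Thus $\|X^*-M\|_\infty\le21$. On this neighborhood of $M$, the gradient $\nabla f$ is bounded uniformly in large $\lambda$, so

$$F(X^*)\ge f(M)+\lambda\delta_3(|H|)-O(1).$$

On the other hand, $f$ is even in each entry, so $F(\lambda H)=f(M)+O(1)$. For large $\lambda$, the signed matrix $\lambda H$ has a smaller objective value than $X^*$. The restriction to $X\ge0$, which is the physical range of magnitude images, therefore cannot be removed from Theorem 2.9(ii).

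## 4 Conclusion

For fixed weights and almost every observation, we have strengthened the subsequential convergence theorem of [11] to R-linear convergence with finite rank identification. For data near a strong, positive, incoherent low rank signal, and with suitable weights and step sizes, we have also identified the limit as the unique global minimizer over nonnegative matrices.

The two results have different limitations. Theorem 2.7 does not assert that the limit is a local minimizer. Its probabilistic form needs $Y$ to have a density, which fails when overlapping patches repeat a pixel. Theorem 2.9 allows repeated pixels, but its constants are conservative and do not cover the experimental settings of [11]. We have not settled global optimality at low signal-to-noise ratio, or the convergence of the outer loop that regroups and aggregates patches.
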